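# A Short Convergence Proof for a Smoothing Method for the Absolute Value Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abdallah, Haddou and Migot approximate the absolute value equation (AVE) by a family of relaxed concave programs, and show that limit points of global minimizers solve the equation. We prove this theorem by one counting inequality, with no auxiliary lemma and no separate treatment of solutions with zero components. The only assumption on the equation is that it has a solution in the box used by the programs. Under the same assumption, we give a self-contained proof of their error estimate and show that global minimizers are exactly complementary once the smoothing parameter is small enough.

**Keywords:** absolute value equation; smoothing function; concave minimization; complementarity; error bound

**AMS Subject Classification:** 90C33; 90C26; 65K05

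## 1 Introduction

Given $A\in\mathbb R^{N\times N}$ and $b\in\mathbb R^N$, the absolute value equation asks for $x\in\mathbb R^N$ such that

$$\text{(AVE)}\qquad Ax-|x|=b. \tag{1}$$

Its relation to linear complementarity is studied in [1], a concave minimization method is given in [2], and [3] is a survey. Our subject is the method of Abdallah, Haddou and Migot [4]. Its main theorem is a convergence result [4, Theorems 2.4 and 2.6], which is complemented by an error estimate [4, Theorem 3.4]. Statement numbers and comparisons refer to the first version of [4]; we have not consulted the proofs in its later versions.

The method writes $x=u-v$ with $u,v\ge0$. Since

$$u_i+v_i-|u_i-v_i|=2\min(u_i,v_i), \tag{2}$$

equation (1) amounts to $A(u-v)-(u+v)=b$ together with the complementarity conditions $\min(u_i,v_i)=0$. To enforce these conditions, take as in [4, 5] a continuous, non-decreasing, concave function $\theta:\mathbb R_+\to[0,1]$ with

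$$\theta(0)=0,\qquad \lim_{t\to+\infty}\theta(t)=1.$$

Examples are $t/(1+t)$ and $1-e^{-t}$. Note that $\theta(1)>0$, because $\theta(1)\ge\theta(t)/t$ for all $t\ge1$. The function to be minimized is

$$F_r(u,v)=\sum_{i=1}^N\big(\theta(u_i/r)+\theta(v_i/r)\big),\qquad r>0. \tag{3}$$

We read $F_r$ as an approximate count of non-zero entries, as is usual in sparse optimization [6, 7]. The constraints of the method force $N$ entries to be much larger than $r$, and some feasible point has only $N$ non-zero entries. A minimizer therefore cannot afford one more entry of size $r$.

The comparison with a complementary feasible point comes from [4], as does the use of a lower bound on $u+v$ much larger than $r$. The proof in [4] relies on four lemmas (1.1, 2.2, 2.3 and 2.5) and is carried out twice, according to whether or not (AVE) has a solution without zero components. Two changes shorten it.

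- We move only the small components of a solution, and move them away from zero. This gives one comparison point for both cases, and no perturbed equation is needed.
- We count large entries instead of using subadditivity. This gives $\min(u_i,v_i)<r$ at fixed $r$, so complementarity need not be recovered from a limit in which both $r$ and the minimizer vary inside $\theta$.

A bound $\min(u_i,v_i)=O(r)$, with the resulting bound on the residual, appears in [8, Proposition 3.6] for a different smoothing scheme under a $P_0$ assumption.

Section 2 contains the whole proof of convergence. Section 3 treats the error estimates.

## 2 Convergence

Absolute values and inequalities are taken entrywise, $e$ is the vector of ones, and $\|\cdot\|$ is the maximum norm or the matrix norm it induces. Let $S$ be the solution set of (AVE). Fix $M>0$ and a positive function $g$ with

$$g(r)\to0\quad\text{and}\quad r/g(r)\to0\qquad\text{as } r\searrow0. \tag{4}$$

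Up to an additive constant in the objective, the program of [4] is

$$(P_r)\quad\begin{cases}\min\ F_r(u,v)\\ |A(u-v)-(u+v)-b|\le g(r)\,(|A|e+e)\\ u+v\ge g(r)e\\ 0\le u\le Me,\quad 0\le v\le Me.\end{cases}$$

A solution of $(P_r)$ means a global minimizer. Our assumption is

$$\text{(H)}\qquad\text{there is } z\in S \text{ with } \|z\|\le M.$$

This is weaker than the assumption in [4], where $S$ is non-empty and all its elements satisfy this bound. Taking $M>0$ loses nothing, since $(P_r)$ is infeasible for $M=0$.

**Theorem 2.1.** *Assume* (H). *For all sufficiently small $r>0$, the program $(P_r)$ has a solution, and every solution $(u,v)$ satisfies*

$$\min(u_i,v_i)<r,\qquad i=1,\dots,N. \tag{5}$$

*Every limit point $(\bar u,\bar v)$ of solutions of $(P_r)$ as $r\searrow0$ is complementary, and $\bar u-\bar v$ solves* (AVE).

*Proof.* Write $g=g(r)$. By (4), and since $\theta(1)>0$, all sufficiently small $r$ satisfy

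$$g\le M\qquad\text{and}\qquad N\theta\Big(\frac g{2r}\Big)+\theta(1)>N. \tag{6}$$

Take $z$ from (H) and put $m_i=\max(|z_i|,g)$. Let $(\hat u_i,\hat v_i)$ be $(m_i,0)$ if $z_i\ge0$, and $(0,m_i)$ otherwise. Then $g\le m_i\le M$, and the vectors $\hat u-\hat v$ and $\hat u+\hat v$ differ from $z$ and $|z|$, respectively, by at most $g$ in each component. Hence $(\hat u,\hat v)$ is feasible, and the minimum is attained by compactness. This point has only $N$ non-zero entries, so the minimum is at most $N$.

Every feasible $(u,v)$ has $\max(u_j,v_j)\ge g/2$ for all $j$. If also $\min(u_i,v_i)\ge r$ for some $i$, these $N+1$ entries give

$$F_r(u,v)\ge N\theta\Big(\frac g{2r}\Big)+\theta(1)>N,$$

so $(u,v)$ is not a solution. This proves (5).

At a limit point, (5) gives $\min(\bar u_i,\bar v_i)=0$ for all $i$, that is, $\bar u+\bar v=|\bar u-\bar v|$. Since $g(r)\to0$, the first constraint gives $A(\bar u-\bar v)-|\bar u-\bar v|=b$. $\square$

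This contains Theorems 2.4 and 2.6 of [4].

**Remark 1.** Concavity was used only to obtain $\theta(1)>0$. Optimality was used only through $F_r(u,v)\le N$, so the conclusions hold for all feasible points that satisfy this inequality.

## 3 Error estimate

We first consider the complementarity error. For $\theta(t)\ge t/(1+t)$, Lemma 3.1 of [4] bounds $u_iv_i$ by $O(rg(r))$, and Proposition 3.2 there derives an $O(r)$ bound for the vanishing member of each pair. Inequality (5) already bounds the smaller member by $r$. In fact this member is eventually zero, with no extra condition on $\theta$. The proof adapts to a moving polytope the vertex argument used for a fixed polyhedron in [6, 7].

**Proposition 3.1.** *Assume* (H). *For all sufficiently small $r>0$, every solution $(u,v)$ of $(P_r)$ satisfies $u_iv_i=0$ for all $i$.*

*Proof.* The feasible set is a polytope $\{w: Gw\le h+g(r)h'\}$, where $G,h,h'$ do not depend on $r$. Each vertex solves a non-singular square system of active constraints. Its coordinates therefore have the form $\alpha+\beta g(r)$, with $(\alpha,\beta)$ in a finite set independent of $r$. By (4), $|\alpha+\beta g(r)|/r\to\infty$ unless $\alpha=\beta=0$. So for small $r$, every positive coordinate of every vertex is at least $2r$.

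Suppose that a solution $w=(u,v)$ has $u_i>0$ and $v_i>0$. Write $w$ as a convex combination of vertices with positive weights. One of these vertices has $u_i$-coordinate at least $2r$, and one, possibly the same, has $v_i$-coordinate at least $2r$. Their midpoint $p$ is feasible and violates (5), so $F_r(p)>F_r(w)$. For $\varepsilon>0$ smaller than all the weights, we have $w=\varepsilon p+(1-\varepsilon)q$ with $q$ feasible. Concavity gives

$$F_r(w)\ge\varepsilon F_r(p)+(1-\varepsilon)F_r(q)>F_r(w),$$

a contradiction. $\square$

We turn to the distance to $S$, for which Proposition 3.1 is not needed. Put $\rho(x)=\|Ax-|x|-b\|$. The next lemma is an instance of the polyhedral error bounds of Hoffman [9] and Robinson [10]; see [11] for a global bound when (AVE) is uniquely solvable for every $b$. We prove it directly, by a standard vertex argument from linear programming.

**Lemma 3.2.** *There is $\tau>0$, depending only on $A$, $b$ and $M$, with the following property. If $\|x\|\le M$ and $\rho(x)<\tau$, then every closed orthant containing $x$ contains some $y\in S$ with $\|x-y\|\le M\rho(x)/\tau$.*

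*Proof.* For each diagonal matrix $D$ with diagonal entries $\pm1$, consider the possibly empty polytope

$$Q_D=\{(\xi,t):\ 0\le D\xi\le Me,\ \ |(A-D)\xi-b|\le te,\ \ 0\le t\le1\}.$$

These polytopes have finitely many vertices in total. Choose $\tau\in(0,1]$ such that each vertex has either $t=0$ or $t\ge\tau$.

Let $x$ be as in the statement, and let $D$ describe the given orthant, so that $Dx=|x|$. Then $(x,\rho(x))$ lies in $Q_D$ and is a convex combination of its vertices. The vertices with $t>0$ have total weight $\lambda\le\rho(x)/\tau<1$, so some vertex has $t=0$. Moving the weight $\lambda$ to that vertex produces a point $(y,0)\in Q_D$. Thus $Dy=|y|$ and $Ay-|y|=b$. The box $0\le D\xi\le Me$ has diameter $M$, so $\|x-y\|\le\lambda M$. $\square$

Write $d_T(x)$ for the distance from $x$ to a set $T$.

**Theorem 3.3.** *Assume* (H), *and let $\tau$ be as in Lemma 3.2. For all sufficiently small $r>0$ and every solution $(u^r,v^r)$ of $(P_r)$, the point $x^r=u^r-v^r$ satisfies*

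$$d_S(x^r)\le Kg(r),\qquad K=\frac{M(\|A\|+3)}{\tau}. \tag{7}$$

*If $r_k\searrow0$ and $x^{r_k}\to\bar x$, then for every neighbourhood $V$ of $\bar x$ we have $d_{S\cap V}(x^{r_k})\le Kg(r_k)$ for all large $k$.*

*Proof.* The box constraints give $\|x^r\|\le M$. For small $r$, the first constraint of $(P_r)$, together with (2), (4) and (5), gives

$$\rho(x^r)\le(\|A\|+1)g(r)+2r\le(\|A\|+3)g(r)<\tau.$$

Lemma 3.2 provides $y^r\in S$ with $\|x^r-y^r\|\le Kg(r)$. If $x^{r_k}\to\bar x$, then also $y^{r_k}\to\bar x$, so $y^{r_k}\in V$ for large $k$. $\square$

Taking for $V$ a neighbourhood on which the non-zero components of $\bar x$ keep their signs gives Theorem 3.4 of [4].

**Remark 2.** Let $N=1$, $A=0$, $b=-1$, $M=1$ and $\theta(t)=t/(1+t)$, so that $S=\{-1,1\}$. By Proposition 3.1, the solutions of $(P_r)$ for small $r$ are $(1-g(r),0)$ and $(0,1-g(r))$. Hence $d_S(x^r)=g(r)$, and the order in (7) cannot be improved. The chosen solutions may also alternate in sign. The local estimate must therefore be taken along a subsequence converging to $\bar x$, which is implicit in [4].

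## Conclusion and Perspectives

When (AVE) has a solution in the box, the convergence theorem of [4] follows from the single inequality $N\theta(g(r)/(2r))+\theta(1)>N$. Two vertex arguments then give exact complementarity for small $r$ and the sharp rate $O(g(r))$.

Condition (6) is explicit, whereas $\tau$ and the threshold in Proposition 3.1 depend on vertices of polytopes built from the data. Estimates of these two quantities for structured matrices would be useful. As in [4], the results do not cover arbitrary stationary points returned by a local solver.

## References

[1] Mangasarian OL, Meyer RR. Absolute value equations. *Linear Algebra and its Applications*. 2006;419:359–367.

[2] Mangasarian OL. Absolute value equation solution via concave minimization. *Optimization Letters*. 2007;1(1):3–8.

[3] Hladík M, Moosaei H, Hashemi F, Ketabchi S, Pardalos PM. An overview of absolute value equations: from theory to solution methods and challenges. arXiv:2404.06319.

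[4] Abdallah L, Haddou M, Migot T. Solving absolute value equation using complementarity and smoothing functions. Preprint hal-01217977v1; 2015. Revised version in *Journal of Computational and Applied Mathematics*. 2018;327:196–207.

[5] Haddou M, Maheux P. Smoothing methods for nonlinear complementarity problems. *Journal of Optimization Theory and Applications*. 2014;160(3):711–729.

[6] Mangasarian OL. Machine learning via polyhedral concave minimization. In: *Applied Mathematics and Parallel Computing*. Springer; 1996. p. 175–188.

[7] Rinaldi F, Schoen F, Sciandrone M. Concave programming for minimizing the zero-norm over polyhedral sets. *Computational Optimization and Applications*. 2010;46:467–486.

[8] Daniilidis A, Haddou M, Lê TM, Ley O, Tran PH. Solving nonlinear absolute value equations. arXiv:2402.16439.

[9] Hoffman AJ. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*. 1952;49:263–265.

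[10] Robinson SM. Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study*. 1981;14:206–214.

[11] Zamani M, Hladík M. Error bounds and a condition number for the absolute value equations. arXiv:1912.12904.
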